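# The Cost of Mapping Language Models by KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model map gives each language model its own coordinates, from which Kullback-Leibler (KL) divergences between models are read. Log-likelihood vectors are justified for this purpose when the models nearly agree on whole texts. We determine what any map can achieve, in the worst case, when the models are only close token by token.

Let texts have $n$ tokens, and let all next-token distributions lie in a fixed compact convex set of positive distributions with Shannon capacity $C>0$ and KL diameter $B$. To estimate KL divergence within a fixed factor $\alpha$, up to additive error $1/n$, the optimal numbers of bits and of queries per model are both $\exp(T+o(n))$, where
$$T=n\Big/\Big(\frac1C+\frac{\alpha-1}{B}\Big).$$
A predefined text set needs $\exp(nC+o(n))$ texts for every fixed $\alpha$. Comparing $K\le e^{(1-\epsilon)T}$ models takes $\Omega(K^2)$ queries, even if they are examined jointly. Finally, the best approximation of symmetrized KL divergence by squared Euclidean distance has distortion $nB/4+O(\log n)$.

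## 1 Introduction

The KL divergence between two language models can be estimated by generating texts from one and scoring them with both. For $K$ models, this takes on the order of $K^2$ evaluations. Oyama et al. (2025a) avoid this cost by scoring every model on one predefined set of texts, drawn from a distribution $p_0$. The squared distance between two centered log-likelihood vectors, divided by the number of texts, estimates the right side of
$$2\,\mathrm{KL}(p,q)\approx\operatorname{Var}_{x\sim p_0}\big(\log p(x)-\log q(x)\big).\tag{1}$$

They prove (1) when the log-likelihoods of whole texts are close to those of $p_0$. This is demanding for long texts, because small differences between next-token distributions accumulate. Their token-level theory starts from the weaker assumption that next-token distributions are close, but adds a Markov assumption and a constant-drift assumption.

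We ask how far a model map can go with token-level closeness alone. We allow any text set, any coordinates and any formula in place of (1). The answer depends on two numbers attached to the set of permitted next-token distributions: its capacity $C$ and its KL diameter $B$. Table 1 summarizes the results.

| Method | Quantity | Optimal value | Binary tokens with small bias $\lambda$ |
|---|---|---|---|
| Arbitrary coordinates | log of bits, or of queries, per model | $n/(1/C+(\alpha-1)/B)$ | $2n\lambda^2/(\alpha+3)$ |
| Predefined text set | log of number of texts | $nC$ | $n\lambda^2/2$ |
| Euclidean coordinates | distortion of symmetrized KL | $nB/4$ | $n\lambda^2/2$ |

*Table 1: Worst-case values over the model class of Section 2.1, to leading order as $n\to\infty$. The first two rows are for a fixed approximation factor $\alpha$ and additive error $1/n$. The last column is also to leading order in $\lambda$.*

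When $\alpha>1$, letting each model choose some of its own texts therefore gives an exponential improvement over every predefined text set. The remaining cost is still exponential, however small the fixed per-token bias is. The same holds for symmetrized KL divergence, so asymmetry is not the cause.

Earlier work shows that KL divergence between unrestricted distributions resists streaming sketches (Guha et al., 2008) and metric embeddings (Bhattacharya et al., 2009). To our knowledge, matching bounds for autoregressive models were not known. Appendix A discusses related work and credits the tools we use.

Section 2 sets up the problem and Section 3 states the results. The proofs are in Appendices B–E.

## 2 Mapping Language Models That Are Close Token by Token

### 2.1 Autoregressive language models

Let $\mathcal V$ be a finite vocabulary. A text is $x=(y_1,\dots,y_n)\in\mathcal V^n$, and $y^t$ is its prefix of length $t$. A model is a distribution $p(x)=\prod_t p(y_t\mid y^{t-1})$. We write $p(h)$ for the probability of a prefix $h$.

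Fix a compact convex set $\mathcal W$ of strictly positive distributions on $\mathcal V$, with more than one element. We study
$$\mathcal P_n=\{p:\ p(\cdot\mid h)\in\mathcal W\text{ for every prefix }h\text{ of length less than }n\}.$$
The target $\Delta(p,q)$ is either $\mathrm{KL}(p,q)$ or its symmetrization $\mathrm J(p,q)=\mathrm{KL}(p,q)+\mathrm{KL}(q,p)$.

Logarithms are natural. Throughout, $n$ is sufficiently large, and implied constants depend only on $\mathcal W$.

### 2.2 Capacity and diameter

Define
$$B=\max_{w,w'\in\mathcal W}\mathrm{KL}(w,w'),\qquad C=\max_\nu\ \mathbb E_{w\sim\nu}\,\mathrm{KL}(w,\bar\nu),$$
where $\nu$ ranges over probability measures on $\mathcal W$ and $\bar\nu$ is the mean of $\nu$. Thus $C$ is the Shannon capacity of the channel that takes $w$ as input and emits a token drawn from $w$.

By Carathéodory's theorem, some maximizer $\nu$ has finite support. Fix it and let $r=\bar\nu\in\mathcal W$. The optimality conditions for capacity (Gallager, 1968, Theorem 4.5.1) give
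$$\mathrm{KL}(w,r)\le C\ \text{ for all }w\in\mathcal W,\quad\text{with equality on the support of }\nu.\tag{2}$$
In particular, $0<C\le B$.

The last column of Table 1 uses $\mathcal V=\{0,1\}$ and $\mathcal W=\{w:|2w(1)-1|\le\lambda\}$. There $C=\lambda^2/2+O(\lambda^4)$ and $B=2\lambda^2+O(\lambda^4)$.

### 2.3 Model coordinates

A *query* submits one text to a model and receives the $n$ next-token distributions along it.

A *map of size $S\ge1$* assigns each model a string of $S$ bits, its coordinates, using only that model and a shared random seed. A decoder receives the seed and the coordinates of $p$ and $q$, and outputs $\hat\Delta$. Computation is unrestricted.

Fix a tolerance $\eta\in[1/n,1]$. For $\alpha\ge1$, an estimate is *$\alpha$-accurate* if
$$\Delta(p,q)/\alpha-\eta\ \le\ \hat\Delta\ \le\ \Delta(p,q)+\eta.\tag{3}$$
A map is $\alpha$-accurate if (3) holds with probability at least $2/3$ for each pair $p,q\in\mathcal P_n$. We prove upper bounds with $\eta=1/n$ and lower bounds with $\eta=1$.

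## 3 Limits of Model Maps

All results concern the class $\mathcal P_n$. Theorems 1–3 hold for both choices of $\Delta$ and for all $\alpha\ge1$, which may depend on $n$. Define $T$ by
$$n=\frac TC+\frac{(\alpha-1)T}{B}.\tag{4}$$

### 3.1 Arbitrary coordinates

**Theorem 1.** *The smallest size $S^*$ of an $\alpha$-accurate map satisfies*
$$\log S^*=T+O\big(\sqrt{T\log n}+\log n\big).$$
*The smallest query budget $Q^*\ge1$ per model satisfies*
$$\log Q^*=T+O\big(\sqrt{n\log n}\big).$$
*A single map has both size and query budget at most $\exp(T+O(\sqrt{n\log n}))$.*

In particular, coordinates of size polynomial in $n$ exist exactly when $\alpha=\Omega(n/\log n)$.

The two terms of (4) are the two parts of a hard text. In the first $T/C$ tokens, $p$ writes one of about $e^T$ addresses, at a cost of $T$ nats of divergence. In the remaining tokens, $q$ either agrees with $p$ or disagrees at rate $B$, depending on the address. The total divergence is about $T$ or about $\alpha T$. The coordinates of $q$ must record which case holds at every address.

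The matching map scores each model on two lists of prefixes. A predefined list covers the first $T/C$ tokens of a typical text from any model. A list chosen by $q$ covers the text from there on, for as long as $p/q$ stays below about $e^T$.

### 3.2 Predefined text sets

A *predefined map* queries every model on the same $N\ge1$ texts. The texts may have any joint distribution that does not depend on the models. The decoder sees all the answers exactly.

**Theorem 2.** *The smallest number $N^*$ of texts in an $\alpha$-accurate predefined map satisfies*
$$nC-O\big(\alpha+\sqrt{n\log n}\big)\le\log N^*\le nC+O\big(\sqrt{n\log n}\big).$$
*The upper bound uses only log-likelihood vectors. Moreover, for every distribution $p_0$ on texts, there are $p,q\in\mathcal P_n$ with $\mathrm{KL}(p,q)\ge(n-1)B/2$ for which the variance in (1) is at most $\exp(-nC/2+O(\sqrt{n\log n}))$.*

For fixed $\alpha$, log-likelihood vectors thus attain the optimal exponent among predefined maps, provided that the decoder (1) is replaced.

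### 3.3 Joint comparison of many models

An algorithm could instead use the answers of one model to choose its queries to another. For a sufficiently large constant $c=c(\mathcal W)$, put
$$M_T=\big\lfloor\exp\big(T-c\sqrt{T\log n}-c\log n\big)\big\rfloor.$$

**Theorem 3.** *Suppose an adaptive algorithm receives any $K\ge2$ models from $\mathcal P_n$ and returns, for each ordered pair, an estimate that is $\alpha$-accurate with probability at least $2/3$. In the worst case it makes at least*
$$\tfrac16K\min\{\lfloor K/2\rfloor,\ M_T\}$$
*queries. Conversely, $K\min\{Kn^{O(1)},\ \exp(T+O(\sqrt{n\log n}))\}$ queries suffice.*

For fixed $\alpha$, the cost is therefore quadratic in $K$ until $K$ reaches $e^{T+o(n)}$.

### 3.4 Euclidean coordinates

Finally, we keep the Euclidean geometry of the original map and drop all limits on dimension and queries. A map $F$ from $\mathcal P_n$ to a Hilbert space has *distortion at most $\alpha$* if
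$$\|F(p)-F(q)\|^2\le\mathrm J(p,q)\le\alpha\|F(p)-F(q)\|^2\quad\text{for all }p,q\in\mathcal P_n.\tag{5}$$
There is no additive tolerance here.

**Theorem 4.** *The optimal distortion is $nB/4+O(\log n)$. This bound is achieved by $F(p)=(2\sqrt{p(x)})_{x\in\mathcal V^n}$.*

## 4 Conclusion

Under token-level closeness alone, capacity and diameter determine the worst-case cost of a model map for KL divergence. Predefined texts attain exponent $nC$, and texts chosen by each model lower it to $T$. No choice of coordinates lowers it further. A constant-factor guarantee with few texts must therefore use additional structure of the models.

## Limitations

- The results are worst-case and asymptotic, with the same set $\mathcal W$ in every context. We report no experiments.
- The hard models remember a prefix for the rest of the text. They do not contradict the local expansion or the empirical findings of Oyama et al. (2025a).
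- A model with few parameters can use them as its coordinates. Given a public codebook, our hard models are described by $M$ bits, for any $M\le M_T$, and need coordinates of at least $0.08M$ bits.
- The query bound in Theorem 1 determines $\log Q^*$ to leading order only when $T\gg\sqrt{n\log n}$.

## A Related Work

**Model maps.** Oyama et al. (2025b) shrink the text set by importance resampling, and Oyama et al. (2026) extend the map to prompt-response distributions. Both build on the variance approximation (1).

**Comparison of two models.** Amini et al. (2025) estimate KL divergence by summing next-token divergences along generated texts. Our decoder estimates a stopped version of that sum. Price et al. (2026) study the query complexity of total variation distance for a pair of autoregressive models. In both settings, one model can be scored on the other's samples.

**Sketches and embeddings.** Besides the impossibility results cited in Section 1, Abdullah and Venkatasubramanian (2015) prove near-neighbor lower bounds for Bregman divergences. Abdullah et al. (2016) give small sketches for bounded divergences such as Jensen-Shannon and Hellinger.

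**Tools.** Our codebook is the greedy construction of Feinstein (1954). The size lower bound is a reduction from the index problem (Kremer et al., 1999). The one-block rank estimate in Appendix D.1 is a discrete form of the Poisson matching lemma (Li and Anantharam, 2021). Lists of about $e^{\mathrm{KL}}$ candidates also appear in Braverman and Rao (2011). The upper bound in Theorem 2 is importance sampling, analyzed as in Chatterjee and Diaconis (2018). The Euclidean lower bound follows the product method of Enflo (1969).

Our contribution is the two-part construction and the matching stopping rule that give (4), together with the sharp Euclidean constant.

## B Basic Properties

Let $L=\max_{w\in\mathcal W,\,y\in\mathcal V}|\log w(y)|$. Every next-token log-likelihood ratio lies in $[-L,L]$.

**Stopping.** For $p,q\in\mathcal P_n$, put $\kappa(h)=\mathrm{KL}(p(\cdot\mid h),q(\cdot\mid h))\in[0,B]$. Let $\tau\le n$ be a stopping time, and let $\mathcal H$ be the set of prefixes at which it stops. The chain rule gives
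$$G:=\sum_{h\in\mathcal H}p(h)\log\frac{p(h)}{q(h)}=\mathbb E_p\sum_{t=0}^{\tau-1}\kappa(y^t),\qquad 0\le\mathrm{KL}(p,q)-G\le B\,\mathbb E_p(n-\tau).\tag{6}$$
In particular, $\mathrm{KL}(p,q)\le nB$.

**Mixtures.** The class $\mathcal P_n$ is convex, because a next-token distribution of a mixture is a convex combination of those of its components. For $\bar p=\sum_{j=1}^m\pi_jp_j$,
$$0\le\sum_j\pi_j\,\mathrm{KL}(p_j,q)-\mathrm{KL}(\bar p,q)\le\log m.\tag{7}$$
Indeed, the middle expression equals $\sum_j\pi_j\mathrm{KL}(p_j,\bar p)$, and $\bar p\ge\pi_jp_j$.

**Concentration.** Under $p\in\mathcal P_n$, the increments of $\log(p(y^t)/r^{\otimes t}(y^t))$ lie in $[-L,L]$. By (2), their conditional means are at most $C$. The Azuma-Hoeffding inequality gives
$$\Pr_p\Big[\log\frac{p(y^t)}{r^{\otimes t}(y^t)}>tC+L\sqrt{6t\log n}\Big]\le n^{-3}.\tag{8}$$

## C Theory of the Lower Bounds

### C.1 Writing an address in a prefix

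For $1\le t<n$, put
$$\gamma=tC-L\sqrt{2t\log(2n)},\qquad M(t)=\lfloor e^\gamma/(2n)\rfloor.$$

**Lemma 1.** *For $M\le M(t)$, there are product distributions $\mu_1,\dots,\mu_M$ on $\mathcal V^t$ with factors in $\mathcal W$, and disjoint sets $A_1,\dots,A_M\subseteq\mathcal V^t$, such that*
$$\mathrm{KL}(\mu_a,r^{\otimes t})=tC,\qquad\mu_a(A_a)\ge1-1/n.$$

*Proof.* Consider products $\mu$ whose factors lie in the support of $\nu$. By (2), each has $\mathrm{KL}(\mu,r^{\otimes t})=tC$. The set $\Gamma_\mu=\{h:\mu(h)\ge e^\gamma r^{\otimes t}(h)\}$ has $r^{\otimes t}(\Gamma_\mu)\le e^{-\gamma}$. By Hoeffding's inequality, it also has $\mu(\Gamma_\mu)\ge1-1/(2n)$.

We choose the pairs $(\mu_a,A_a)$ in turn, with $A_a\subseteq\Gamma_{\mu_a}$. The union $A$ of the sets already chosen has $r^{\otimes t}(A)\le Me^{-\gamma}\le1/(2n)$. If the factors of $\mu$ are drawn independently from $\nu$, then $\mathbb E\,\mu(A)=r^{\otimes t}(A)$. So some $\mu$ has $\mu(A)\le1/(2n)$. Take $\mu_a=\mu$ and $A_a=\Gamma_\mu\setminus A$. ∎

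For the rest of the text, choose $w_+,w_-\in\mathcal W$ with $\mathrm{KL}(w_+,w_-)=B$, and put $W_\pm=w_\pm^{\otimes(n-t)}$.

### C.2 Storing one bit at each address

For $s\in\{0,1\}^M$, the model $q_s$ draws its first $t$ tokens from $r^{\otimes t}$. It continues with $W_-$ if this prefix lies in $A(s)=\bigcup_{a:s_a=1}A_a$, and with $W_+$ otherwise. For $a\le M$, put
$$p_a=\Big(1-\frac1n\Big)\,\mu_a\otimes W_++\frac1n\,r^{\otimes t}\otimes\frac{W_++W_-}2.$$
All these models lie in $\mathcal P_n$.

**Lemma 2.** *With $\beta=2B+\log(4n)$, both choices of $\Delta$ satisfy*
$$\big|\Delta(p_a,q_s)-tC-s_a(n-t)B\big|\le\beta.$$

*Proof.* The chain rule gives
$$\mathrm{KL}(\mu_a\otimes W_+,q_s)=tC+(n-t)B\,\mu_a(A(s)).$$
Since $|\mu_a(A(s))-s_a|\le1/n$, this is within $B$ of $tC+s_a(n-t)B$. By (7) and the bound $\mathrm{KL}\le nB$, replacing $\mu_a\otimes W_+$ by $p_a$ changes the divergence by at most $B+\log2$. Finally, $q_s\le2n\,p_a$ pointwise, so $0\le\mathrm{KL}(q_s,p_a)\le\log(2n)$. ∎

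### C.3 Lower bounds in Theorems 1 and 3

If $M_T=0$, then $T=O(\log n)$ and the claimed lower bounds are trivial. Otherwise set
$$t=\lfloor(T-2\beta-3)/C\rfloor.$$
For $c$ large enough, we have $1\le t<n$ and $M_T\le M(t)$. Take any $M\le M_T$.

**An accurate estimate reveals a bit.** By Lemma 2, an $\alpha$-accurate estimate of $\Delta(p_a,q_s)$ is at most $tC+\beta+1$ if $s_a=0$. It is at least $(tC+(n-t)B)/\alpha-\beta-1$ if $s_a=1$. These ranges are disjoint, because (4) and $B\ge C$ give
$$\frac{tC+(n-t)B}{\alpha}-tC=\Big(\frac TC-t\Big)\frac{B+(\alpha-1)C}{\alpha}\ge T-tC\ge2\beta+3.$$

**Size.** Let $s$ be uniform. Let $Y$ consist of the seed and the coordinates of $q_s$. The models $p_a$ do not depend on $s$, so each $s_a$ can be recovered from $Y$ with probability at least $2/3$. The seed is independent of $s$, and the bits of $s$ are independent. Measuring information in bits, Fano's inequality gives
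$$S\ge I(s;Y)\ge\sum_aI(s_a;Y)\ge(1-h_2(1/3))M\ge0.08M,$$
where $h_2$ is the binary entropy. Take $M=M_T$.

**Queries.** The answer of $q_s$ to a query depends on at most one bit of $s$. The index of that bit is determined by the first $t$ tokens of the query. Give the algorithm that bit outright.

Suppose there are $m$ independent uniform bits in total, and at most $Q$ queries. Given the transcript, unrevealed bits remain uniform. The expected number of correct guesses is therefore at most $(m+Q)/2$. Guessing each bit with probability $2/3$ requires $Q\ge m/3$.

For Theorem 1, use one model $q_s$ with $M=M_T$. For Theorem 3, put $M=\min\{\lfloor K/2\rfloor,M_T\}$. Use $p_1,\dots,p_M$ together with $K-M$ models $q_s$ whose strings $s$ are independent and uniform. Then $m\ge KM/2$. ∎

### C.4 Lower bounds in Theorem 2

Take $M=M(t)$. Let $f_a=\mu_a\otimes W_+$. Let $g_a$ be the same model, except that it continues with $W_-$ after prefixes in $A_a$. Then
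$$\mathrm{KL}(f_a,g_a)\ge(1-1/n)(n-t)B.$$
The two models give identical answers on every text whose first $t$ tokens lie outside $A_a$.

Choose $n-t=\lceil5\alpha/B\rceil$. If $t<1$ or $M(t)=0$, the claimed bound on $N^*$ is trivial. Otherwise, an accurate estimate is at most $1$ for $(f_a,f_a)$ and exceeds $1$ for $(f_a,g_a)$. The decoder's inputs in these two cases must therefore differ in total variation by at least $1/3$.

A set of $N$ texts meets at most $N$ of the disjoint sets $A_a$. Some $A_a$ is thus met with probability at most $N/M$. Hence $N\ge M(t)/3$, which gives the claimed bound.

For the variance statement, take $t=\lfloor n/2\rfloor$, and choose $a$ with $\Pr_{p_0}[y^t\in A_a]\le1/M(t)$. The difference $\log f_a-\log g_a$ vanishes outside this event and is bounded in absolute value by $nL$. Its variance is at most $(nL)^2/M(t)$. ∎

## D Theory of the Optimal Coordinates

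### D.1 Lists that contain another model's sample

Fix a length $t<n$ and an integer $1\le k\le n$. Divide the $t$ positions into $k$ consecutive blocks of length at most $\lceil n/k\rceil$, allowing empty blocks. For each block, each preceding prefix $g$ and each value $z$ of the block, the seed supplies an independent $\mathrm{Exp}(1)$ variable $E_{g,z}$.

After $g$, a model $q$ ranks the values $z$ in increasing order of $E_{g,z}/q(z\mid g)$, starting from rank 1. For $h\in\mathcal V^t$, let $\rho_q(h)$ be the product of the ranks of its $k$ blocks. The *top prefix* of $q$ is the one with $\rho_q(h)=1$. For $R\ge1$, the *list* of $q$ is
$$\mathcal L(q)=\{h\in\mathcal V^t:\rho_q(h)\le R\}.$$

**Lemma 3.** *The list has at most $\Lambda=R(1+\log R)^{k-1}$ elements and can be computed with $k\Lambda|\mathcal V|^{\lceil n/k\rceil}$ queries. The top prefix $h$ of $p$ is distributed as $y^t$ under $p$. For every real $u$,*
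$$\Pr\big[h\notin\mathcal L(q),\ p(h)\le e^uq(h)\big]\le2^ke^u/R.\tag{9}$$

*Proof.* At most $\Lambda$ tuples of $k$ positive integers have product at most $R$. This follows by induction on $k$, using $\sum_{j\le R}1/j\le1+\log R$. Build the list block by block, keeping the prefixes whose rank product is at most $R$ and scoring all their one-block extensions. This gives the query bound.

Now consider one block, with conditional distributions $P$ and $Q$. Let $z^*$ minimize $E_z/P(z)$, and let $\xi$ be the minimum. Then $z^*\sim P$ and $\xi\sim\mathrm{Exp}(1)$ are independent. Given both, the variables $E_z-\xi P(z)$ for $z\ne z^*$ are $\mathrm{Exp}(1)$.

A value $z$ precedes $z^*$ in the ranking by $Q$ only if $E_z<\xi P(z^*)Q(z)/Q(z^*)$. The conditional probability of this event is at most the right side of the inequality. Summing over $z$ and averaging over $\xi$ gives
$$\mathbb E[\operatorname{rank}_Q(z^*)\mid z^*]\le1+\frac{P(z^*)}{Q(z^*)},\qquad\text{so}\qquad\mathbb E\Big[\operatorname{rank}_Q(z^*)\frac{Q(z^*)}{P(z^*)}\Big]\le2.$$
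Different blocks use independent variables. Successive conditioning gives $\mathbb E[\rho_q(h)q(h)/p(h)]\le2^k$, and Markov's inequality gives (9). ∎

### D.2 Model coordinates

Set
$$u=T+3+L\sqrt{6(T/C)\log n},\qquad R=n^32^ke^u.$$
For each $t=0,\dots,n-1$, repeat the construction of Appendix D.1 independently $n^4$ times. In each repetition, the coordinates of $p$ record the following:

1. The prefixes in $\mathcal L(p)\cup\mathcal L(r^{\otimes n})$, with the top prefix of $p$ marked.
2. For each such $h$, the values $\log p(y\mid g)$ for all tokens $y$ and all prefixes $g$ of $h$, including $h$ itself. They are rounded deterministically to the nearest multiple of $n^{-3}$.

Each listed prefix takes one further query and $O(n\log n)$ bits. Since $\log R=O(n)$, Lemma 3 gives
$$\log S\le T+O\big(\sqrt{T\log n}+k\log n\big),$$
$$\log Q\le T+O\big(\sqrt{T\log n}+k\log n+n/k\big).$$
The choices $k=1$ and $k=\lceil\sqrt{n/\log n}\,\rceil$ give the costs in Theorem 1. It remains to construct the decoder.

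### D.3 Approximation of the KL divergence

Let $Z_t=\log(p(y^t)/q(y^t))$. Let $\tilde Z_t$ and $\tilde\kappa$ be the values of $Z_t$ and $\kappa$ computed from rounded log-probabilities. Then $|\tilde Z_t-Z_t|\le1$ and $|\tilde\kappa-\kappa|=O(n^{-3})$.

Put $t_0=\lceil T/C\rceil\le n$. Let $\tau$ be the first $t$ with $t_0\le t<n$ and $\tilde Z_t>T+2$. Set $\tau=n$ if there is none. This is a stopping time, and we define $G$ from it by (6).

**Lemma 4.** $\mathrm{KL}(p,q)/\alpha\le G\le\mathrm{KL}(p,q)$.

*Proof.* Both $p$ and $q$ have total mass one on $\mathcal H$, so
$$G=\sum_{h\in\mathcal H}\Big(p(h)\log\frac{p(h)}{q(h)}-p(h)+q(h)\Big).$$
Every summand is nonnegative. If $h$ is shorter than $n$, then $\log(p(h)/q(h))>T+1$, and its summand is at least $Tp(h)$. Hence $G\ge T\Pr_p[\tau<n]$. By (6) and (4),
$$0\le\mathrm{KL}(p,q)-G\le B(n-t_0)\Pr_p[\tau<n]\le(\alpha-1)T\Pr_p[\tau<n]\le(\alpha-1)G.\qquad∎$$

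### D.4 Estimation of the KL divergence

Consider one repetition at length $t$, and let $h$ be the top prefix of $p$. If $h$ occurs in the record of $q$ for this repetition, the decoder computes
$$X_t=\tilde\kappa(h)\,\mathbf 1\{t<\tau\}.$$
Both factors are determined by the recorded values along $h$. Otherwise it sets $X_t=0$.

We bound the probability that $t<\tau$ but $h$ is missing from that record.

- If $t\ge t_0$, then $t<\tau$ implies $Z_t\le T+3\le u$. By (9), the probability is at most $n^{-3}$.
- If $t<t_0$, then $t\le T/C$. By (8), $p(h)\le e^ur^{\otimes t}(h)$ except with probability $n^{-3}$. Applying (9) to $r^{\otimes n}$ bounds the probability by $2n^{-3}$.

It follows that
$$\mathbb EX_t=\mathbb E_p\big[\kappa(y^t)\mathbf 1\{t<\tau\}\big]+O(n^{-3}).$$

Average $X_t$ over the repetitions and sum over $t$. By (6), the result has mean $G+O(n^{-2})$. The terms are independent and bounded by a constant, so its variance is $O(n^{-3})$. By Chebyshev's inequality, it is within $1/(2n)$ of $G$ with probability $1-O(1/n)$.

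Lemma 4 now gives (3) for KL divergence. Adding the estimates for the two directions gives (3) for $\mathrm J$. This completes the proof of Theorem 1. ∎

### D.5 Upper bounds in Theorems 2 and 3

For Theorem 2, put $v=nC+L\sqrt{6n\log n}$, and draw $N=\lceil n^5e^v\rceil$ texts independently from $r^{\otimes n}$. With $\phi=p/r^{\otimes n}$, use the estimate
$$\frac1N\sum_{i=1}^N\phi(x_i)\,\mathbf 1\{\phi(x_i)\le e^v\}\log\frac{p(x_i)}{q(x_i)}.$$
By (8), its bias is at most $nL\cdot n^{-3}$. Since $\phi$ has mean one, its variance is at most $e^v(nL)^2/N\le L^2n^{-3}$. It is therefore within $1/(2n)$ of $\mathrm{KL}(p,q)$ with probability $1-O(1/n)$. For $\mathrm J$, add the two directions.

For Theorem 3, one option is to apply Theorem 1 to each model. The other is to generate $n^5$ texts from each model, at $n$ queries per text, and score them with all $K$ models. Each average log-likelihood ratio is then an unbiased estimate of a KL divergence, with variance at most $L^2n^{-3}$. ∎

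## E Theory of Euclidean Coordinates

### E.1 Upper bound

For distinct $a,b>0$, put $z=|\log(a/b)|$. Then
$$\frac{(a-b)\log(a/b)}{(\sqrt a-\sqrt b)^2}=z\coth(z/4)\in[4,\ z+4].\tag{10}$$
The lower estimate gives the first inequality of (5) for $F(p)=2\sqrt p$.

For the second inequality, stop when $|Z_t|$ first exceeds $2\log n$, or at time $n$. Applying (6) in both directions gives
$$\mathrm J(p,q)\le\sum_{h\in\mathcal H}(p(h)-q(h))\log\frac{p(h)}{q(h)}+nB\sum_{h\in\mathcal H,\ |h|<n}(p(h)+q(h)).$$

Write $d_h=(\sqrt{p(h)}-\sqrt{q(h)})^2$. On $\mathcal H$, the absolute log-ratio is at most $2\log n+L$. By (10), each term of the first sum is at most $(2\log n+L+4)\,d_h$.

In the second sum, the ratio of the larger probability to the smaller exceeds $n^2$. Hence $d_h\ge(1-2/n)(p(h)+q(h))$.

Merging outcomes does not increase Hellinger distance, so $\sum_hd_h\le\|\sqrt p-\sqrt q\|^2$. Altogether,
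$$\mathrm J(p,q)\le\big(nB+O(\log n)\big)\|\sqrt p-\sqrt q\|^2=\big(nB/4+O(\log n)\big)\|F(p)-F(q)\|^2.$$

### E.2 Lower bound

Let $F$ satisfy (5).

**Mixing moves the coordinates slowly.** For $f,g\in\mathcal P_n$, put $f_\theta=(\cos^2\theta)f+(\sin^2\theta)g$. By data processing, $\mathrm J(f_\theta,f_{\theta'})$ is at most the symmetrized divergence between Bernoulli distributions with means $\sin^2\theta$ and $\sin^2\theta'$. The latter is $(4+o(1))(\theta-\theta')^2$ as $\theta'\to\theta$, uniformly on compact subintervals of $(0,\pi/2)$.

Subdividing and using the triangle inequality shows that $\theta\mapsto F(f_\theta)$ is 2-Lipschitz on $(0,\pi/2)$. It is continuous at $0$, because $\mathrm J$ is continuous on $\mathcal P_n$. Hence
$$\|F(f_\theta)-F(f)\|\le2\theta\qquad(0\le\theta<\pi/2).\tag{11}$$

**A product family.** Choose $t=O(\log n)$ with $M(t)\ge n^2$. Apply Lemma 1 with addresses $a\in[n]^2$. Let the model $u_a$ draw its prefix from $\mu_a$, and continue with $W_+$ if the prefix lies in $A_a$ and with $W_-$ otherwise. For $\omega\in[n]^n$, put
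$$p_\omega=\frac1n\sum_{j=1}^nu_{(j,\omega_j)}\in\mathcal P_n.$$
Let $\omega$ and $\omega'$ be independent and uniform.

**The models are far apart.** Suppose $\omega_j\ne\omega'_j$, and put $a=(j,\omega_j)$. After a prefix in $A_a$, every component of $p_{\omega'}$ continues with $W_-$. Thus
$$\mathrm{KL}(u_a,p_{\omega'})\ge(1-1/n)(n-t)B.$$
By (7) and symmetry,
$$\mathbb E\,\mathrm J(p_\omega,p_{\omega'})\ge2(1-1/n)^2(n-t)B-2\log n=2nB-O(\log n).\tag{12}$$

**Their coordinates are close.** Let $p_\omega^{-j}$ be the uniform mixture of the $n-1$ components of $p_\omega$ other than the $j$th. It does not depend on $\omega_j$. Apply (11) with $\sin^2\theta=1/n$ to get
$$\|F(p_\omega)-F(p_\omega^{-j})\|^2\le4\theta^2\le4\tan^2\theta=\frac4{n-1}.$$

For a function $X$ of independent variables, the Efron-Stein inequality (Efron and Stein, 1981) gives $\mathbb E\|X-\mathbb EX\|^2\le\sum_j\mathbb E\|X-X_j\|^2$ whenever $X_j$ does not depend on the $j$th variable. The Hilbert space form follows from the scalar form coordinate by coordinate. Therefore
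$$\mathbb E\|F(p_\omega)-F(p_{\omega'})\|^2=2\,\mathbb E\|F(p_\omega)-\mathbb EF(p_\omega)\|^2\le\frac{8n}{n-1}.\tag{13}$$

Combining (5), (12) and (13) gives $\alpha\ge nB/4-O(\log n)$. This completes the proof of Theorem 4. ∎
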